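\documentclass[final,3p,times]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cG}{\mathcal G}

\begin{document}
\begin{frontmatter}
\title{Search for a Moving Target on General Graphs:\\
A Characterization of Bounded Accuracy at Every Speed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A hidden target walks on a finite graph and crosses at most $k$ edges
per round. In each round a searcher asks one yes/no question about its
current position. The accuracy $s_k^*(G)$ is the least $s$ for which an
adaptive strategy can always stop with at most $s$ positions left. This
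parameter has been studied for paths, cycles, trees and planar grids.
We determine all graph classes on which it is bounded for every fixed
speed $k$: they are exactly the classes of bounded maximum degree and
subexponential expansion. On such a class, for all $k$ and
$\varepsilon>0$, an accuracy independent of the number $n$ of vertices
is reached with at most $(1+\varepsilon)\log_2n$ queries, essentially the
number needed for a target that never moves. This applies to all
bounded-degree classes that are planar, exclude a minor, or have
strongly sublinear separators. For a single speed, including $k=1$, and
a fixed degree bound, we estimate $s_k^*(G)$ from both sides by the
densities of the shallow minors of $G$. Without a degree bound, $s_1^*$
is unbounded already on planar graphs. However, queries with three
answers restore bounded accuracy at speed one on every class of
polynomial expansion.
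\end{abstract}
\end{frontmatter}

\section{Introduction}

An object hidden at one of $n$ places is found with
$\lceil\log_2n\rceil$ subset queries, and it does not matter how the
places are arranged. Classical combinatorial search starts from this
fact \cite{Katona1973,Aigner1988}. The arrangement does matter once the
object can move. Search for moving objects goes back to Koopman
\cite{Koopman1946}. Its combinatorial form, \emph{two-sided search}, was
introduced by Aydinian, Cicalese, Deppe and V.~Lebedev
\cite{AydinianEtAl2018}. The places are the vertices of a graph, every
vertex subset may be queried, and the target may move between queries.
There are two basic questions: how small can the final set of possible
positions be made, and how many queries does this take?

These questions have been approached one family of graphs at a time.
Paths, cycles and trees are treated in \cite{AydinianEtAl2018}.
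A.~Lebedev and Deppe \cite{LebedevDeppe} studied paths and cycles for a
target of speed $k$, that is, one that crosses up to $k$ edges per
round. Recently A.~Lebedev, V.~Lebedev and Deppe \cite{LLD2026} showed
that a target of speed one on a rectangular grid can be confined to
eight positions, however large the grid is. Their result raises the
question of which property of a graph makes the accuracy independent of
its size. Slow growth of balls cannot be the whole explanation, since
balls in trees grow exponentially. To our knowledge, it was not known
whether the accuracy is bounded on planar graphs of maximum degree
three.

Related games behave differently. In the hunters and rabbit game
\cite{AbramovskayaEtAl2016} and in the inspection game
\cite{BernshteynLee}, only a few vertices are examined per round, and
the number needed is unbounded on grids. In the bounded-speed game of
Toru\'nczyk \cite{Torunczyk2023}, which characterizes classes of bounded
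expansion, the robber is visible. In two-sided search the scarce
resource is information: the searcher receives one bit per round.

We answer the question in terms of shallow minors. Let $s_k^*(G)$ be the
optimal accuracy against speed $k$. Let $\nabla_r(G)$ be the largest
ratio of edges to vertices in a minor of $G$ whose branch sets have
radius at most $r$. A class has \emph{subexponential expansion} if
$\nabla_r\leq2^{o(r)}$ uniformly on the class. Our main result,
Theorem~\ref{thm:main}, states that for every class $\cG$ of finite
graphs
\[
\boxed{\ \sup_{G\in\cG}s_k^*(G)<\infty\ \text{ for every }k
\iff
\cG\text{ has bounded degree and subexponential expansion.}\ }
\]
The theorem also settles the number of queries to first order. On each
such class, for all $k$ and $\varepsilon>0$, some bounded accuracy is
attained with at most
\[
(1+\varepsilon)\log_2n
\]
queries, where $n$ is the number of vertices. Even a stationary target
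requires $\log_2(n/s)$ queries for accuracy $s$. Subject to a degree
bound, the result covers planar graphs, all proper minor-closed classes,
and all classes with strongly sublinear separators.

The characterization follows from an estimate for a single graph and a
single speed. Put
$\Phi_\gamma(G)=\max_r2^{-\gamma r}(\nabla_r(G)+2)$. If $G$ has maximum
degree at most $\Delta$, then
\[
\boxed{\ \tfrac16\,\Phi_{4/k}(G)\ \leq\ s_k^*(G)\ \leq\
\Phi_{1/(45k)}(G)^{\,c(\Delta,k)}\ }
\]
by Theorem~\ref{thm:two-sided}. Thus the speed at which localization
breaks down on a bounded-degree class is, up to an absolute constant
factor, the reciprocal of the exponential growth rate of $\nabla_r$. Our
accuracy constants are large, and they do not compete with the value
eight for grids.

The degree bound cannot be dropped even at speed one, because $s_1^*$ is
unbounded on planar graphs. This obstacle is specific to queries with
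two answers. With three answers, a target of speed one can be localized
with bounded accuracy on every class of polynomial expansion, whatever
the degrees. With a bounded number of answers it can be located exactly
(Theorem~\ref{thm:three}).

The main strategy rests on a height function and a system of addresses,
which imitate levels and routes in a rooted tree. Relative to a known
vertex, another vertex can be named at a cost of about one bit per unit
of descent, while distance costs very little. The searcher repeatedly
learns the highest vertex of a ball around the target, the radius being
just large enough for the name to arrive in time. Until the radius
becomes small, these vertices descend by almost one unit per query. All
heights lie in an interval of length about $\log_2n$, which bounds the
duration of the search.

Several ingredients have earlier sources. The view of two-sided search
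as a coding problem appears in \cite{LebedevDeppe}, and adapting the
scale of a description is familiar from quantized control
\cite{BrockettLiberzon2000}. Our hub sets are a version, for all short
paths, of the 2-hop covers of Cohen, Halperin, Kaplan and Zwick
\cite{CohenEtAl2003}. The weak reachability sets of Kierstead and Yang
\cite{KiersteadYang2003} are examples of them. The structural result
closest to our hub bound is the recent theorem of Siebertz
\cite{Siebertz2026}, which bounds the strong coloring numbers
polynomially in $r$ and $\nabla_r$. We use it for the result on three
answers. The proof of the characterization is independent of it.

The model is fixed in Section~\ref{sec:model}. Heights and addresses are
constructed in Section~\ref{sec:addresses}, and the strategy is given in
Section~\ref{sec:strategy}. Section~\ref{sec:converse} proves the lower
bound and the characterization. Section~\ref{sec:unbounded} deals with
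unbounded degrees, and Section~\ref{sec:conclusion} lists what remains
open.

\section{Model and Definitions}\label{sec:model}

Throughout, $G=(V,E)$ is a finite simple graph with $n\geq1$ vertices,
and logarithms have base two. We write $B_r(v)$ for the set of vertices
at distance at most $r$ from $v$, and $\Gamma_r(A)$ for the union of the
balls $B_r(v)$ with $v\in A$. A single vertex counts as a path of length
zero.

The graph and the speed $k\geq1$ are known to the searcher. A
\emph{trajectory} is a sequence $v_0,v_1,\ldots$ with
$\dist(v_{i-1},v_i)\leq k$. In round $i$ the searcher chooses a set
$T_i\subseteq V$, depending on the earlier answers, and learns the bit
$y_i=\mathbf 1_{\{v_i\in T_i\}}$. The positions that are possible just
before and just after this query form the sets $C_i$ and $D_i$, where
\[
D_0=V,\qquad C_i=\Gamma_k(D_{i-1}),\qquad
D_i=\begin{cases}C_i\cap T_i,&y_i=1,\\ C_i\setminus T_i,&y_i=0.\end{cases}
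\]

\begin{definition}[Accuracy]
A strategy has \emph{accuracy $s$} if along every trajectory it stops
after some round $\tau\geq0$ with $|D_\tau|\leq s$. The decision to stop
depends only on the answers. The least $s$ for which such a strategy
exists is denoted by $s_k^*(G)$.
\end{definition}

\begin{remark}[Final movement]
This is the convention of \cite{LLD2026}. In
\cite{AydinianEtAl2018,LebedevDeppe} one counts $\Gamma_k(D_\tau)$
instead. For maximum degree $\Delta$ we have
$|D_\tau|\leq|\Gamma_k(D_\tau)|\leq(\Delta+1)^k|D_\tau|$, so
Theorem~\ref{thm:main} holds under both conventions.
\end{remark}

\begin{definition}[Shallow minors and expansion \cite{Sparsity}]
A graph $F$ is a \emph{depth-$r$ minor} of $G$ if there are disjoint
\emph{branch sets} $X_h\subseteq V$, $h\in V(F)$, each inducing a
connected subgraph of radius at most $r$, such that $G$ has an edge
between $X_h$ and $X_{h'}$ whenever $hh'\in E(F)$. The maximum of
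$|E(F)|/|V(F)|$ over these minors is $\nabla_r(G)$. For $\gamma>0$ put
\[
\Phi_\gamma(G)=\max_{r\geq0}\,2^{-\gamma r}\bigl(\nabla_r(G)+2\bigr)\geq2.
\]
For a class $\cG$ put $\nabla_r(\cG)=\sup_{G\in\cG}\nabla_r(G)$ and
\[
\eta(\cG)=\limsup_{r\to\infty}\frac{\log(\nabla_r(\cG)+2)}{r}.
\]
The class has \emph{subexponential expansion} if $\eta(\cG)=0$, and
\emph{polynomial expansion} if $\nabla_r(\cG)$ is bounded by a
polynomial in $r$.
\end{definition}

Since $\nabla_r$ is nondecreasing in $r$, the function $\Phi_\gamma$ is
bounded on $\cG$ if $\gamma>\eta(\cG)$. It is unbounded if
$\gamma<\eta(\cG)$.

A query concerns only the present position, whereas we shall want to
spend many rounds on describing an earlier one. This costs nothing.

\begin{definition}[Protocols]
A \emph{protocol} assigns an answer $y_i$ to every finite trajectory
$(v_0,\ldots,v_i)$ with $i\geq1$. Certain answer words are
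\emph{terminal}, and each of them \emph{reports} a set of vertices. The
protocol has accuracy $s$ and length $Q$ if, along every trajectory, the
first terminal word occurs at a time $\tau\leq Q$ and reports a set of at
most $s$ vertices that contains $v_\tau$.
\end{definition}

\begin{proposition}[Answers may depend on the past]\label{prop:protocol}
A protocol of accuracy $s$ and length $Q$ yields a strategy of accuracy
$s$ with at most $Q$ queries.
\end{proposition}
\begin{proof}
For every $v\in D_i$ the searcher stores one trajectory that ends at $v$
at time $i$ and on which the protocol gives the answers
$y_1,\ldots,y_i$ actually received. For $i=0$ this is the trajectory
$(v)$. Before round $i+1$, he chooses for each $v\in C_{i+1}$ a vertex
$u\in D_i$ within distance $k$ of $v$, and appends $v$ to the trajectory
stored for $u$. He queries the set of those $v$ whose extended
trajectory is assigned the answer $1$. Whichever answer he receives, the
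extended trajectories of the vertices in $D_{i+1}$ have the required
property.

The sets $D_i$ are nonempty, so a terminal word occurs at some time
$\tau\leq Q$. Every vertex of $D_\tau$ ends a trajectory that produces
this word. Hence $D_\tau$ lies in the reported set.
\end{proof}

We shall therefore describe strategies as if an observer who has seen
the whole trajectory sent one bit per round. The same proof applies to
\emph{queries with $q$ answers}, in which $V$ is partitioned into $q$
parts and the searcher learns which part contains the target.

\section{Hubs, Heights and Addresses}\label{sec:addresses}

This section concerns the graph alone. Its outcome is
Proposition~\ref{prop:addresses}, which contains everything that the
strategy needs.

\subsection{Dense minors from random paths}

The first proposition is proved by random sampling, in the manner of
Clarkson and Shor \cite{ClarksonShor1989}.

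\begin{proposition}[Well-spread paths]\label{prop:minor}
Let $r,d\geq1$ be integers and let $Y\subseteq V$ have $N\geq1$
elements. Let $R$ be a random oriented path of length at most $r$ whose
last vertex lies in $Y$. Suppose that
\begin{enumerate}
\item[(i)] every vertex lies on $R$ with probability at most $4/N$;
\item[(ii)] given the first vertex of $R$, every vertex is the last one
with conditional probability at most $1/(4d^2)$.
\end{enumerate}
Then $d\leq128(r+1)\max\{1,\nabla_r(G)\}$.
\end{proposition}
\begin{proof}
Put $m=\lfloor N/(32(r+1)d)\rfloor+2$. We draw $m$ independent
\emph{bundles}. For bundle $i$, draw a vertex $x_i$ distributed as the
first vertex of $R$. Then draw $d$ paths $R_i^1,\ldots,R_i^d$
independently from the law of $R$ conditioned on starting at $x_i$. Each
$R_i^a$ has the same law as $R$.

Define a graph $F$ on $\{1,\ldots,m\}$. Two indices $i\neq j$ are
adjacent if there is exactly one pair $(a,b)$ for which $R_i^a$ and
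$R_j^b$ have the same last vertex, and these two paths are disjoint from
all paths of the other $m-2$ bundles.

Fix $i\neq j$ and $(a,b)$. The last vertices of $R_i^a$ and $R_j^b$ are
independent and identically distributed in $Y$, so they coincide with
probability at least $1/N$. Condition on these two paths. Every other
pair $(a',b')$ involves a path that has not been exposed. By (ii), the
probability that some other pair has a common last vertex is therefore
at most $1/4$. By (i), the probability that $R_i^a\cup R_j^b$ meets
another bundle is at most
\[
2(r+1)\cdot(m-2)d\cdot\frac4N\leq\frac14 .
\]
The events that $(a,b)$ witnesses the edge $ij$ are disjoint for
different pairs, so $ij$ is an edge with probability at least
$d^2/(2N)$. Hence some outcome satisfies
\[
\frac{|E(F)|}{|V(F)|}\geq\frac{(m-1)d^2}{4N}\geq\frac{d}{128(r+1)}.
\]
If the last ratio is at most one, we are done. Otherwise, repeatedly
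delete vertices of degree at most one. This does not decrease the
density, and it leaves a nonempty graph $F'$ of minimum degree at least
two. It remains to show that $F'$ is a depth-$r$ minor of $G$.

For an edge $ij$ of $F'$, let $R_{ij}$ and $R_{ji}$ be its witnessing
paths, starting at $x_i$ and $x_j$, respectively. If $R_{ij}$ meets
$R_{i'j'}$ with $i'\neq i$, then the definition of $F$, applied to both
edges, gives $i'=j$ and $j'=i$. In particular $x_i\notin R_{ji}$,
because $x_i$ lies on $R_{il}$ for a second neighbor $l$ of $i$. For
each edge with $i<j$, cut $R_{ij}$ just before its first vertex on
$R_{ji}$. Let $X_i$ be the union of the resulting paths that start at
$x_i$. The sets $X_i$ are disjoint and have radius at most $r$, and
$X_i$ is joined to $X_j$ for every edge $ij$ of $F'$.
\end{proof}

\subsection{Small hub sets}

\begin{proposition}[Hubs]\label{prop:hubs}
Let $\Delta\geq2$ and $r\geq1$, and let $G$ have maximum degree at most
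$\Delta$. There are sets $Z_r(x)\subseteq V$, $x\in V$, of size at most
\[
h_r=2^{20}(r+1)^4\bigl(\nabla_r(G)+2\bigr)^2\log(2\Delta)
\]
such that every path of length at most $r$ with ends $x$ and $y$
contains a vertex of $Z_r(x)\cap Z_r(y)$. In particular,
$x\in Z_r(x)$.
\end{proposition}
\begin{proof}
We round a fractional solution. If there is no small one, the dual
solution provides a random path that contradicts
Proposition~\ref{prop:minor}.

\smallskip
\noindent\textbf{Step 1: A linear program.}
A \emph{marked path} is a pair $(P,\varphi)$, where $P$ is a path of
length at most $r$ and $\varphi$ maps each vertex of $P$ to an end of
$P$. Let $\lambda$ be the least number for which there are values
$\xi(x,z)\geq0$ with
\[
\sum_{z\in V}\xi(x,z)\leq\lambda\quad\text{for all }x\in V,\qquad
\sum_{z\in P}\xi(\varphi(z),z)\geq1\quad\text{for all }(P,\varphi).
\]
For an optimal $\xi$ put $Z_r(x)=\{z:\xi(x,z)\geq1/(r+1)\}$, so that
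$|Z_r(x)|\leq(r+1)\lambda$. Given a path $P$ of length at most $r$ with
ends $x,y$, let $\varphi(z)$ be an end at which $\xi(\cdot,z)$ is
smaller. Then $\sum_{z\in P}\min\{\xi(x,z),\xi(y,z)\}\geq1$, and so $P$
meets $Z_r(x)\cap Z_r(y)$.

Put
\[
d=128(r+1)\bigl(\lfloor\nabla_r(G)\rfloor+2\bigr),\qquad K=4d^2,\qquad
J=4r\log(2\Delta)+2.
\]
Since $4+4JK\leq16(r+1)K\log(2\Delta)\leq h_r/(r+1)$, it suffices to
prove $\lambda<4+4JK$. Suppose that $\lambda\geq4+4JK$.

\smallskip
\noindent\textbf{Step 2: A smooth dual solution.}
By duality there are a probability distribution $\mu$ on $V$ and
nonnegative weights on the marked paths, of total $\lambda$, with the
following property. For all $x$ and $z$, the marked paths with $z\in P$
and $\varphi(z)=x$ have total weight at most $\mu(x)$. Define
\[
\nu(x)=\sum_{y\in V}\mu(y)(2\Delta)^{-\dist(x,y)},
\]
where terms with infinite distance vanish. At most $\Delta^i$ vertices
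lie at distance $i$ from a given vertex. Together with the triangle
inequality, this gives
\begin{equation}\label{eq:nu}
\nu\geq\mu,\qquad\sum_x\nu(x)\leq2,\qquad
\nu(y)\leq(2\Delta)^{2r}\nu(x)\ \text{ if }\dist(x,y)\leq2r.
\end{equation}

\smallskip
\noindent\textbf{Step 3: Greedy assignment.}
As long as marked paths of positive weight remain, choose a vertex $z$
for which the remaining marked paths through $z$ have the largest total
weight. Call this weight $f(z)$, assign these marked paths to $z$, and
remove them. The \emph{source} of a marked path $(P,\varphi)$ assigned
to $z$ is $\varphi(z)$. Let $f(x,z)$ be the weight assigned to $z$ with
source $x$. Then
\[
f(x,z)\leq\nu(x),\qquad\sum_xf(x,z)=f(z),\qquad\sum_zf(z)=\lambda,
\]
and $f(x,z)=0$ unless $\dist(x,z)\leq r$. For $j\in\mathbb Z$ let $Y_j$
be the set of chosen vertices with $2^j\leq f(z)<2^{j+1}$, and put
$f_j(x)=\sum_{z\in Y_j}f(x,z)$.

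All marked paths assigned to $Y_j$ were still present when the first
vertex of $Y_j$ was chosen. By the greedy rule,
\begin{equation}\label{eq:congestion}
\text{the marked paths assigned to $Y_j$ through any one vertex have
total weight less than }2^{j+1}.
\end{equation}

\smallskip
\noindent\textbf{Step 4: Each source uses few scales.}
A ball of radius $r$ has at most $(2\Delta)^r$ vertices. If $f(x,z)>0$,
then \eqref{eq:nu} gives
\[
f(z)\leq\sum_{y\in B_r(z)}\nu(y)\leq(2\Delta)^{3r}\nu(x).
\]
Call $(x,z)$ \emph{negligible} if $f(z)<(2\Delta)^{-r}\nu(x)$. Since
$f(x,z)\leq f(z)$, the sum of $f(x,z)$ over the negligible pairs is at
most $\sum_x\nu(x)\leq2$. For a fixed $x$, the other pairs with
$f(x,z)>0$ satisfy $(2\Delta)^{-r}\leq f(z)/\nu(x)\leq(2\Delta)^{3r}$.
They therefore involve at most $J$ of the sets $Y_j$.

Call $(x,j)$ \emph{rich} if $f_j(x)>K\nu(x)$. By the preceding
paragraph, the sum of $f_j(x)$ over the pairs that are not rich is at
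most $2+2JK\leq\lambda/2$. Hence there is an index $j$ with
$N=|Y_j|\geq1$ and
\begin{equation}\label{eq:rich}
\sum_{x:\ (x,j)\text{ rich}}f_j(x)\geq\frac12\sum_{z\in Y_j}f(z)\geq2^{j-1}N.
\end{equation}

\smallskip
\noindent\textbf{Step 5: The contradiction.}
Consider the marked paths assigned to $Y_j$ whose source $x$ makes
$(x,j)$ rich, and draw one with probability proportional to its weight.
Let $R$ be its subpath from the source to the vertex to which it is
assigned. By \eqref{eq:congestion} and \eqref{eq:rich}, every vertex
lies on $R$ with probability at most $4/N$. Given that $R$ starts at
$x$, it ends at $z\in Y_j$ with probability $f(x,z)/f_j(x)\leq1/K$.
Proposition~\ref{prop:minor} now gives
$d\leq128(r+1)\max\{1,\nabla_r(G)\}$, contrary to the choice of $d$.
\end{proof}

\subsection{The height function and the address codes}

In a complete binary tree, a route that climbs from $a$ to an ancestor
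and then descends to $u$ is described by about one bit per level of the
descent. The next proposition provides such a description in a general
graph, with a small charge for the length of the route.

\begin{proposition}[Heights and addresses]\label{prop:addresses}
For $\Delta\geq2$ and $\gamma>0$ there is a constant
$c_0=c_0(\Delta,\gamma)\geq0$ with the following property. Every graph
$G$ of maximum degree at most $\Delta$ has a \emph{height function}
$H:V\to[-\log(3n),0]$ and, for each $a\in V\cup\{*\}$, a binary
prefix-free code for $V$ with word lengths $\ell_a(u)$, such that
\begin{enumerate}
\item[(i)] $|H(x)-H(y)|\leq\log(3\Delta+3)$ for every edge $xy$;
\item[(ii)] $\ell_*(u)\leq-H(u)+1$ for every $u\in V$;
\item[(iii)] if $r\geq1$ and $W$ is a walk of length at most $r$ from
$a$ to $u$, then
\[
\ell_a(u)\leq\max_{z\in W}H(z)-H(u)+5\gamma r+4\log\Phi_\gamma(G)+c_0.
\]
\end{enumerate}
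\end{proposition}
\begin{proof}
With the sets from Proposition~\ref{prop:hubs}, define a Markov chain on
$V$ by
\[
p(x,z)=\frac1{3n}+\frac{\mathbf 1_{\{z\in B_1(x)\}}}{3|B_1(x)|}
+\sum_{r\geq1}\frac{\mathbf 1_{\{z\in Z_r(x)\}}}{3r(r+1)|Z_r(x)|}.
\]
Let $\pi$ be its stationary distribution and put $H=\log\pi$. From
$\pi(z)=\sum_x\pi(x)p(x,z)$ we obtain $\pi\geq1/(3n)$, and also
$\pi(y)\geq\pi(x)/(3\Delta+3)$ for every edge $xy$. This gives the range
of $H$ and (i).

Take one step of the chain and then one step of its time reversal:
\[
\rho(a,u)=\sum_{z\in V}p(a,z)\,\frac{\pi(u)p(u,z)}{\pi(z)}.
\]
By stationarity, $\sum_u\rho(a,u)=1$. Kraft's inequality provides
prefix-free codes with $\ell_*(u)=\lceil-\log\pi(u)\rceil$ and
$\ell_a(u)=\lceil-\log\rho(a,u)\rceil$. The first satisfies (ii).

A walk $W$ as in (iii) contains a path from $a$ to $u$, and hence a
vertex $z\in Z_r(a)\cap Z_r(u)$. Keeping only this term of $\rho(a,u)$,
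we find
\[
\ell_a(u)\leq H(z)-H(u)+2\log\bigl(3r(r+1)h_r\bigr)+1.
\]
Since $\nabla_r(G)+2\leq2^{\gamma r}\Phi_\gamma(G)$, the last two terms
add up to at most
\[
4\gamma r+4\log\Phi_\gamma(G)+12\log(r+1)+2\log\log(2\Delta)+45.
\]
The function $12\log(r+1)-\gamma r$ is bounded above, and (iii) follows.
\end{proof}

\section{Localization on Graphs of Bounded Degree}\label{sec:strategy}

\begin{theorem}[Accuracy and number of queries]\label{thm:upper}
Let $\Delta\geq2$, $k\geq1$ and $0<\gamma\leq1/(45k)$. There is a
constant $c=c(\Delta,k,\gamma)$ such that every $n$-vertex graph $G$ of
maximum degree at most $\Delta$ has a strategy against speed $k$ with
accuracy at most $\Phi_\gamma(G)^c$ that uses at most
\[
\frac{\log n}{1-30k\gamma}+c\log\Phi_\gamma(G)
\]
queries.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:protocol} it is enough to give a protocol. Take
$H$ and the codes from Proposition~\ref{prop:addresses}, and put
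\[
\beta=5k\gamma\leq\frac19,\qquad
\Lambda=\log(3\Delta+3),\qquad
A=4\log\Phi_\gamma(G)+c_0,\qquad
M=\left\lceil\frac{A+2k\Lambda+1}{\beta}\right\rceil.
\]

\smallskip
\noindent\textbf{Step 1: The phases.}
Phase $j$ communicates one vertex $a_j$, its \emph{anchor}. We start
with $a_0=*$, $H(a_0)=0$ and $L_0=0$. Let $x_j$ be the position of the
target at the end of phase $j-1$, with $x_1=v_0$. For each integer
$L\geq M$, let $u_L$ be a vertex of maximum height in $B_{2kL}(x_j)$,
with ties broken by a fixed rule. Define
\[
L_j=\min\{L\geq M:\ \ell_{a_{j-1}}(u_L)<L\},\qquad a_j=u_{L_j}.
\]
The minimum exists because the code has finitely many words. The
observer sends the word for $a_j$ in the code of $a_{j-1}$, followed by
one bit that tells whether $L_j=M$. If $L_j=M$, the phase is
\emph{final}, and the protocol reports $B_{3kM}(a_j)$.

The codes are prefix-free, so the answers determine the anchors and the
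ends of the phases. Phase $j$ lasts at most $L_j$ rounds, and therefore
\begin{equation}\label{eq:drift}
\dist(x_j,x_{j+1})\leq kL_j.
\end{equation}

\smallskip
\noindent\textbf{Step 2: The length of a phase that is not final.}
Put $\delta_j=H(a_{j-1})-H(a_j)$ and write $t^+=\max\{t,0\}$. We claim
that if $L_j>M$, then
\begin{equation}\label{eq:phase}
L_j\leq\delta_j^++3\beta(L_{j-1}+L_j).
\end{equation}
Let $u=u_{L_j-1}$. The minimality of $L_j$ gives
$\ell_{a_{j-1}}(u)\geq L_j-1$. The anchor $a_j$ is within distance $2k$
of the ball $B_{2k(L_j-1)}(x_j)$, in which $u$ is highest. By
Proposition~\ref{prop:addresses}(i),
\[
H(u)\geq H(a_j)-2k\Lambda.
\]
For $j\geq2$, let $W$ follow shortest paths from $a_{j-1}$ to $x_{j-1}$,
from there to $x_j$, and from there to $u$. By \eqref{eq:drift}, its
length is at most $3kL_{j-1}+2kL_j$. Its first two parts lie in
$B_{2kL_{j-1}}(x_{j-1})$, where $a_{j-1}$ is highest. Its third part
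lies in $B_{2k(L_j-1)}(x_j)$, where $u$ is highest. So the maximum
height on $W$ is attained at one of its ends, and
Proposition~\ref{prop:addresses}(iii) gives
\begin{align*}
L_j-1&\leq\bigl(H(a_{j-1})-H(u)\bigr)^++\beta(3L_{j-1}+2L_j)+A\\
&\leq\delta_j^++2k\Lambda+\beta(3L_{j-1}+2L_j)+A.
\end{align*}
For $j=1$ the same inequalities follow from
Proposition~\ref{prop:addresses}(ii), because $A\geq1$. Since
$A+2k\Lambda+1\leq\beta M\leq\beta L_j$, we obtain \eqref{eq:phase}.

\smallskip
\noindent\textbf{Step 3: The anchors do not rise.}
We show that $\delta_j\geq0$ in every phase that is not final. For $j=1$
this holds because $H\leq0$. Let $j\geq2$. If $L_j\leq L_{j-1}/2$, then
\eqref{eq:drift} gives
\[
B_{2kL_j}(x_j)\subseteq B_{2kL_{j-1}}(x_{j-1}),
\]
and hence $H(a_j)\leq H(a_{j-1})$. If $L_j>L_{j-1}/2$, then
$3\beta(L_{j-1}+L_j)<9\beta L_j\leq L_j$, and \eqref{eq:phase} forces
$\delta_j>0$.

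\smallskip
\noindent\textbf{Step 4: Termination.}
Suppose that none of the first $m$ phases is final. By Step~3 we may
replace $\delta_j^+$ by $\delta_j$ in \eqref{eq:phase}. Summation gives
\[
(1-6\beta)\sum_{j=1}^mL_j\leq\sum_{j=1}^m\delta_j=-H(a_m)\leq\log(3n).
\]
Here $1-6\beta=1-30k\gamma\geq1/3$. Thus a final phase occurs along
every trajectory. It lasts at most $M$ rounds, so the length of the
protocol is at most
\[
\frac{\log n}{1-30k\gamma}+3\log3+M.
\]

\smallskip
\noindent\textbf{Step 5: The reported set.}
In the final phase $\dist(a_j,x_j)\leq2kM$, and by \eqref{eq:drift} the
target ends within distance $kM$ of $x_j$. The reported ball therefore
contains the target. It has at most $(\Delta+1)^{3kM}$ vertices. Since
$\log\Phi_\gamma(G)\geq1$, the number $M$ is at most
$\log\Phi_\gamma(G)$ times a constant depending on $\Delta$, $k$ and
$\gamma$. Both assertions follow.
\end{proof}

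\begin{remark}[The moment of stopping]
The searcher must be allowed to choose when to stop. Suppose that the
search has to end after exactly $t$ rounds with accuracy $s$. For
$j\leq t$, a target may rest at $v$ until time $t-j$ and then run to any
vertex of $B_{kj}(v)$. These trajectories produce at most $2^j$ answer
words, so $|B_{kj}(v)|\leq2^js$. The same bound holds for $j>t$, because
$n\leq2^ts$. With a prescribed stopping time, the accuracy is therefore
unbounded already on complete ternary trees at speed one.
\end{remark}

\section{The Converse and the Characterization}\label{sec:converse}

\subsection{Evasion in a dense shallow minor}

The lower bound adapts the usual strategy of a robber on a dense minor
(compare \cite{Torunczyk2023}). The role of the cops is played by all
sets with which the search could end in the near future.

\begin{proposition}[Lower bounds]\label{prop:lower}
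For every graph $G$ and all $k\geq1$ and $r\geq0$,
\[
\nabla_r(G)\leq4\cdot2^{4r/k}\,s_k^*(G).
\]
If $k\geq2$, then the maximum degree of $G$ is at most $2s_k^*(G)-1$.
\end{proposition}
\begin{proof}
Fix a strategy of accuracy $s=s_k^*(G)$ and put
$m=\lceil(2r+1)/k\rceil\leq2r/k+1$. For a node $w$ of its decision tree,
let $U_i(w)$ be the union of the final sets $D_\tau$ at the leaves that
lie at most $i$ levels below $w$, including $w$ itself if it is a leaf.
There are at most $2^i$ such leaves, so $|U_i(w)|\leq2^is$.

Suppose that $\nabla_r(G)>4^ms$. After deleting vertices of small
degree, we obtain a depth-$r$ minor $F$ of minimum degree greater than
$4^ms$. Let $X_h$ be its branch sets, with centers $z_h$. We construct a
trajectory with the following property at each time divisible by $m$:
the target is at a center $z_h$, and $X_h\cap U_m(w)=\varnothing$, where
$w$ is the current node. A suitable $h$ exists at time zero, since
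$|V(F)|>4^ms$.

Given $h$ and $w$, choose a neighbor $h'$ of $h$ with
$X_{h'}\cap U_{2m}(w)=\varnothing$. There is a path of length at most
$2r+1$ from $z_h$ to $z_{h'}$ inside $X_h\cup X_{h'}$, and the target
traverses it in the next $m$ rounds. It stays outside $U_m(w)$. A final
set always contains the target, so the search does not stop during these
rounds. The new node $w'$ satisfies $U_m(w')\subseteq U_{2m}(w)$, which
restores the property. Thus the search never stops, a contradiction.
Hence $\nabla_r(G)\leq4^ms\leq4\cdot2^{4r/k}s$.

Now let $k\geq2$ and $v\in V$. If $B_1(v)\subseteq C_i$, then one of the
two answers retains at least half of $B_1(v)$, and after this answer
$B_1(v)\subseteq C_{i+1}$ again. So $|B_1(v)|\leq2s$.
\end{proof}

\subsection{The main theorems}

\begin{theorem}[Two-sided estimate]\label{thm:two-sided}
For all $\Delta\geq2$ and $k\geq1$ there is a constant $c=c(\Delta,k)$
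such that every graph $G$ of maximum degree at most $\Delta$ satisfies
\[
\tfrac16\,\Phi_{4/k}(G)\leq s_k^*(G)\leq\Phi_{1/(45k)}(G)^c.
\]
In particular, on a class $\cG$ of bounded maximum degree, $s_k^*$ is
bounded if $k\,\eta(\cG)<1/45$ and unbounded if $k\,\eta(\cG)>4$.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:lower} gives
$\nabla_r(G)+2\leq6\cdot2^{4r/k}s_k^*(G)$ for all $r$. The upper bound
is Theorem~\ref{thm:upper} with $\gamma=1/(45k)$.
\end{proof}

\begin{theorem}[Characterization of bounded accuracy]\label{thm:main}
For a class $\cG$ of finite graphs, the following are equivalent.
\begin{enumerate}
\item[(a)] For every speed $k$, the accuracy $s_k^*$ is bounded on
$\cG$.
\item[(b)] For every speed $k$ and every $\varepsilon>0$ there is an $s$
such that each $n$-vertex graph in $\cG$ has a strategy of accuracy $s$
with at most $(1+\varepsilon)\log n$ queries.
\item[(c)] $\cG$ has bounded maximum degree and subexponential
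expansion.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (b) implies (a). If (a) holds, then Proposition~\ref{prop:lower}
bounds the degrees and gives $\eta(\cG)\leq4/k$ for every $k$. This is
(c).

Assume (c), and fix $k$ and $\varepsilon$. Choose
$0<\gamma\leq1/(45k)$ with $(1-30k\gamma)^{-1}\leq1+\varepsilon/2$. Then
$\Phi_\gamma$ is bounded on $\cG$. Theorem~\ref{thm:upper} gives a
bounded accuracy with $(1+\varepsilon/2)\log n+O(1)$ queries. This is at
most $(1+\varepsilon)\log n$ once $n$ exceeds some $n_0$. Taking
$s\geq n_0$, the smaller graphs need no query.
\end{proof}

\begin{corollary}[Examples]\label{cor:examples}
Statement (b) of Theorem~\ref{thm:main} holds for every class of bounded
maximum degree that has one of the following properties.
\begin{enumerate}
\item[(i)] It excludes a fixed minor; for instance, its graphs are
planar.
\item[(ii)] It has strongly sublinear separators: for some $\alpha<1$,
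all $m$-vertex subgraphs of its members have balanced separators of size
$O(m^\alpha)$.
\item[(iii)] Its balls of radius $r$ have at most $2^{o(r)}$ vertices;
for instance, its members are subgraphs of grids or tori of a fixed
dimension.
\end{enumerate}
\end{corollary}
\begin{proof}
In case (i), $\nabla_r$ is bounded independently of $r$ by Mader's
theorem that graphs with an excluded minor have bounded average degree
\cite{Mader1967}. In case (ii), the expansion is polynomial by a theorem
of Dvo\v r\'ak and Norin \cite{DvorakNorin2016}. In case (iii), the
centers of adjacent branch sets are at distance at most $2r+1$, so
$\nabla_r(G)\leq\max_v|B_{2r+1}(v)|$.
\end{proof}

\begin{remark}[Products of trees]
The bound of \cite{LLD2026} for products of two paths has no analogue
for products of two trees of bounded degree. Let $\mathsf T$ be the
complete $b$-ary tree of height $r\geq1$, and let $\mathsf T^\circ$ be
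the set of its vertices that are not leaves. The sets
$\{x\}\times V(\mathsf T)$ and $\mathsf T^\circ\times\{y\}$, for leaves
$x$ and $y$, exhibit $K_{b^r,b^r}$ as a depth-$r$ minor of
$\mathsf T\square\mathsf T$. Proposition~\ref{prop:lower} gives
$s_1^*(\mathsf T\square\mathsf T)\geq(b/16)^r/8$, which is unbounded for
$b=17$.
\end{remark}

\section{Search on Graphs of Unbounded Degree}\label{sec:unbounded}

For $k\geq2$, large degrees rule out bounded accuracy by
Proposition~\ref{prop:lower}. In this section the target has speed one.

\subsection{Two answers do not suffice}

The counting step in the next proof is a known way to show that complete
trees have unbounded isoperimetric peak; see \cite{OtachiYamazaki2008}
for quantitative bounds.

\begin{proposition}[Planar graphs of large accuracy]\label{prop:planar}
For every $s\geq1$ there is a planar graph $G$ with $s_1^*(G)>s$.
\end{proposition}
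\begin{proof}
Let $\mathsf T$ be the complete binary tree with $h$ levels. Suppose
that $S\subseteq V(\mathsf T)$ has fewer than $s$ neighbors outside $S$.
Then fewer than $3s$ edges leave $S$. So the indicator of $S$ is a
signed sum of at most $3s$ indicators of full subtrees, one for each of
these edges and possibly one for the root. Full subtrees have only $h$
different sizes, and hence $|S|$ takes at most $(2h+1)^{3s}$ values. For
large $h$, some $m$ with $s<m\leq2^h-1$ is not among them. Every set of
at least $m$ vertices then has a closed neighborhood in $\mathsf T$ of
size at least $m+s$.

Add a vertex $z$ adjacent to all of $\mathsf T$. The resulting graph $G$
is planar. We choose the answers so that $C_i$ always contains $z$ and
at least $m+s$ tree vertices. This holds for $C_1=V$. A query splits
$C_i$ into two parts. If the part containing $z$ has more than $s$
elements, we choose it, and then $C_{i+1}=V$. Otherwise the other part
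has at least $m$ tree vertices, and we choose that one. In both cases
$|D_i|>s$, and $C_{i+1}$ has the required form.
\end{proof}

\subsection{Three answers suffice}

Suppose that $V$ is linearly ordered. Let $\operatorname{SR}_r(b)$
consist of $b$ and of all $u<b$ that are joined to $b$ by a path of
length at most $r$ whose inner vertices are larger than $b$. Siebertz
\cite[Theorem~1.1]{Siebertz2026} proved that there is an absolute
constant $c_1$ such that every graph has one order with
\begin{equation}\label{eq:siebertz}
|\operatorname{SR}_r(b)|\leq c_1\bigl(r\max\{1,\nabla_{r-1}(G)\}\bigr)^6
\qquad\text{for all }b\in V\text{ and all }r\geq1.
\end{equation}

\begin{theorem}[No degree bound]\label{thm:three}
Let $\cG$ be a class with
\begin{equation}\label{eq:summable}
\sum_{i\geq0}2^{-i}\log\bigl(\nabla_{2^i}(\cG)+2\bigr)<\infty,
\end{equation}
for example the class of all planar graphs or any class of polynomial
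expansion. There is an $s$ such that, on every $n$-vertex graph in
$\cG$, a target of speed one can be localized with accuracy $s$ by
$O(n\log n)$ queries with three answers. It can be located exactly by
$O(n\log n)$ queries with $s+2$ answers.
\end{theorem}
\begin{proof}
We give a protocol in which the answers $0$ and $1$ carry messages and
the third answer is terminal. The vertices are closed one by one, and
the messages ensure that a target entering a closed vertex is detected.

\smallskip
\noindent\textbf{Step 1: Parameters.}
Put
\[
g(r)=\bigl\lceil c_1r^6(\nabla_r(\cG)+2)^6\bigr\rceil,\qquad
r_i=2^{i+2},\qquad
m_i=\bigl\lceil\log\bigl(g(2r_{i+1})+1\bigr)\bigr\rceil.
\]
By \eqref{eq:summable} there is an $i_0\geq0$ with
$\sum_{i\geq i_0}2^{-i}m_i\leq1/2$. Let $s=g(2r_{i_0})$, which depends
only on $\cG$. Given $G\in\cG$ with $n\geq2$, label the vertices
$1,\ldots,n$ in an order satisfying \eqref{eq:siebertz}. Let $I\geq i_0$
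be least with $2^{I-1}\geq\lceil\log(n+1)\rceil$, and put
$\theta=r_I=O(\log n)$.

A vertex $v$ is \emph{open} at the times $t<(v+1)\theta$ and
\emph{closed} afterwards. Let $N_r(t)$ be the set of vertices $u$ with
two properties: $u$ is closed at time $t+r$, and there is a walk of
length at most $r$ from $v_t$ to $u$ whose vertices, except possibly the
last, are open at time $t$. These sets increase with $r$. If the target
is at an open vertex at each of the times $t,\ldots,t'-1$, then
prefixing its trajectory to a walk shows that
\begin{equation}\label{eq:nested}
N_r(t')\subseteq N_{r+t'-t}(t).
\end{equation}

\smallskip
\noindent\textbf{Step 2: One vertex describes a list.}
For $i_0\leq i\leq I$ and $t$ divisible by $2^i$, let $b_i(t)$ be the
largest vertex of $N_{r_i}(t)$, and put
$S_i(t)=\operatorname{SR}_{2r_i}(b_i(t))$. If $N_{r_i}(t)$ is empty, put
$b_i(t)=*$ and $S_i(t)=\varnothing$. This is always the case for
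$t<\theta$. We claim that
\begin{equation}\label{eq:list}
N_{r_i}(t)\subseteq S_i(t),\qquad|S_i(t)|\leq g(2r_i).
\end{equation}
The size bound is \eqref{eq:siebertz}. Since $r_i\leq\theta$, at most
one vertex closes during $(t,t+r_i]$. So no vertex that is open at time
$t$ is smaller than $b_i(t)$. For another vertex $u\in N_{r_i}(t)$, the
walks from $v_t$ to $b_i(t)$ and to $u$ together contain a path from
$b_i(t)$ to $u$ of length at most $2r_i$. Its inner vertices are open at
time $t$, and hence larger than $b_i(t)$. This proves \eqref{eq:list}.

\smallskip
\noindent\textbf{Step 3: The messages.}
For $t\geq\theta$ divisible by $2^i$, the observer sends $b_i(t)$ within
the window of rounds $t+1,\ldots,t+2^i$. For $i=I$ he names it directly,
with $\lceil\log(n+1)\rceil\leq2^{I-1}$ bits. For $i<I$, let $t^-$ be
the largest multiple of $2^{i+1}$ with $t^-\leq t-2^{i+1}$. The list
$S_{i+1}(t^-)$ is known to the searcher after round $t$, and
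$t-t^-<r_i$. If the target has only been at open vertices so far, then
\eqref{eq:nested} and \eqref{eq:list} give
\[
N_{r_i}(t)\subseteq N_{r_{i+1}}(t^-)\subseteq S_{i+1}(t^-).
\]
So $b_i(t)$ can be named as an element of $S_{i+1}(t^-)\cup\{*\}$, with
$m_i$ bits.

The rounds are allotted to the messages in advance, in the order
$i=i_0,\ldots,I$. Before scale $i$ is treated, at most a fraction
$\sum_{i_0\leq j<i}2^{-j}m_j$ of each of its windows is taken. By the
choice of $i_0$ and $I$, enough rounds remain. Unused rounds carry the
answer $0$.

\smallskip
\noindent\textbf{Step 4: Detection and termination.}
In a round $t\geq2\theta$, let $t^\circ$ be the largest multiple of
$2^{i_0}$ with $t^\circ\leq t-1-2^{i_0}$. The list $S_{i_0}(t^\circ)$ is
known before round $t$. If it contains $v_t$, the observer gives the
third answer in place of the scheduled bit, and this list is reported.

Let $t$ be the first time at which the target is at a closed vertex.
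Then $2\theta\leq t\leq(n+1)\theta$. If the protocol has not stopped
before round $t$, all earlier messages were valid by Step~3. Since
$t-t^\circ\leq r_{i_0}$, we obtain
\[
v_t\in N_0(t)\subseteq N_{r_{i_0}}(t^\circ)\subseteq S_{i_0}(t^\circ),
\]
and the protocol stops in round $t$. It therefore has accuracy $s$ and
length $(n+1)\theta=O(n\log n)$. With $s+2$ answers, the third answer is
replaced by the index of $v_t$ in the list, which gives accuracy one.
Proposition~\ref{prop:protocol} turns both protocols into strategies.
\end{proof}

\section{Conclusion and Open Problems}\label{sec:conclusion}

Against fast targets, two-sided search has exactly two obstacles:
vertices of large degree, and shallow minors whose density is
exponential in their depth. On a class without them, a target of any
fixed speed is confined to a bounded number of positions with
essentially as few queries as a stationary one. At speed one, a third
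answer removes the need for a degree bound under the summability
condition \eqref{eq:summable}.

Three questions remain open. First, for a single speed $k$,
Theorem~\ref{thm:two-sided} does not decide the range
$1/45\leq k\,\eta(\cG)\leq4$, and the best constants are unknown.
Second, our estimates of the accuracy itself are crude. It would be
interesting to find the order of growth of the largest value of $s_k^*$
on planar graphs of maximum degree $\Delta$, as a function of $\Delta$
and $k$. Third, we have not determined whether \eqref{eq:summable} can be
weakened, or whether $O(\log n)$ queries suffice in
Theorem~\ref{thm:three}.

\end{document}
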